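# A Short Proof of the Statistical Collusion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who jointly edit their data can predict, from that data alone, how much influence they will have on a platform's classifier. Gauthier, Bach and Jordan (2025) made this precise with a finite-sample lower bound on the success of signal planting. We give a half-page proof that uses only Hoeffding's inequality. The key observation is that the margin computed by the collective and the margin seen by the platform are unbiased estimators of the same number. The proof covers both planting strategies at once and permits smaller error terms. One constant in the published statement, describing the platform's suboptimality, needs a correction. We prove the bound with the corrected constant and show that it is optimal.

## 1. Introduction

A platform that learns from its users can be steered by a group of them. Before such a group edits its data, it would like to know whether the attempt will work. It sees neither the other users' data nor the test set, so any guarantee has to come from its own sample.

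**Statistical Collusion.** Gauthier et al. (2025) give such a guarantee. Their main theorem (Theorem 3.3) concerns *signal planting*, where a collective wants a transformed feature $g(x)$ to receive a target label $y^*$. The collective certifies a feature when an empirical margin exceeds a sum of error terms. With high probability, its success at test time is at least the fraction of its members whose transformed features are certified, up to two further error terms. The original proof estimates each probability in the margin separately, in each sample, and then chains eight families of concentration inequalities.

**Contributions.** We give a shorter proof, which never takes the margin apart. The collective's margin is the platform's margin with the outsiders replaced by the collective's own unedited data, so the two have the same mean. If this mean is small, the feature is unlikely to be certified. If it is large, the feature is unlikely to be lost. One comparison between the collective's sample and the test sample finishes the argument. The complete proof is in Appendix B.1.

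The published statement contains a term $\varepsilon/(1-\varepsilon)$, where $\varepsilon$ measures suboptimality in total variation. With this term the statement is false for $0<\varepsilon<1/2$. We prove it as printed for every other $\varepsilon\in[0,1)$, and with the optimal replacement $2\varepsilon$ on that interval. We also prove it as printed for all $\varepsilon\in[0,1)$ when suboptimality is measured by contamination.

As by-products, the same argument gives the signal erasing bound and a held-out form of the signal unplanting bound.

## 2. Related Work

Hardt et al. (2023) introduced algorithmic collective action, together with the planting and erasing objectives, at the population level. The finite-sample model and the form of the bounds below are due to Gauthier et al. (2025). We also keep one ingredient of their proof: our deterministic set $B$ is the event in the last of their eight inequalities. Comparing a random set with a population level set is a standard device in learning theory.

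Battiloro et al. (2026) extend the planting and unplanting bounds to several collectives. Their planting proof has six steps. Like the original, it passes from the test sample to the population and from there to the collective's sample. They use the contamination model and note that total variation calls for $2\varepsilon$ in place of $\varepsilon/(1-\varepsilon)$; see also Battiloro et al. (2025, Lemma 1). These two constants and the held-out form of the unplanting bound should be credited to them. Our contributions are the shorter argument and an explicit example showing that $2\varepsilon$ cannot be lowered.

## 3. Statistical Collusion in Classification

We first fix the model, then state the planting bound and its two by-products.

### 3.1 Setting

The feature space $\mathcal X$ and label space $\mathcal Y$ are finite, with $\#\mathcal Y\ge2$. Three independent datasets are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$: the collective $D^{(n)}$, the outsiders $D^{(N-n)}$, and the test set $D_{\rm test}$. Their sizes $n$, $N-n$ and $N_{\rm test}$ are positive.

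**Notation.** We write $\hat{\mathbb P}_D$ and $\hat{\mathbb E}_D$ for frequencies and averages over a dataset $D$, and set

$$
\alpha:=\frac nN,\qquad \beta:=\frac{N-n}{N},\qquad R_\gamma(k):=\sqrt{\frac{\log(1/\gamma)}{2k}}.
$$

**The collective.** A transformation $g:\mathcal X\to\mathcal X$ is given, and $\tilde{\mathcal X}:=g(\mathcal X)$ is the *signal set*. Each member applies a strategy $h:\mathcal X\times\mathcal Y\to\mathcal X\times\mathcal Y$ to their data point. This turns $D^{(n)}$ into an edited dataset $\tilde D^{(n)}$.

**The platform.** The platform trains a classifier $\hat f$ on

$$
\hat{\mathcal P}:=\alpha\,\hat{\mathbb P}_{\tilde D^{(n)}}+\beta\,\hat{\mathbb P}_{D^{(N-n)}}.
$$

Gauthier et al. call $\hat f$ *$\varepsilon$-suboptimal* on $\mathcal X'\subseteq\mathcal X$ if there is a distribution $\tilde{\mathcal P}$ with $\sup_E|\tilde{\mathcal P}(E)-\hat{\mathcal P}(E)|\le\varepsilon$ such that $\hat f(x)$ maximizes $\tilde{\mathcal P}(x,\cdot)$ for all $x\in\mathcal X'$. It is *$\varepsilon$-contamination-suboptimal* if one can take $\tilde{\mathcal P}=(1-\varepsilon)\hat{\mathcal P}+\varepsilon\mathcal Q$ for some distribution $\mathcal Q$. Both notions enter only through the following property.

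**Definition 3.1.** Let $\tau\ge0$. A classifier $\hat f$ is *$\tau$-tolerant* on $\mathcal X'$ if $\hat{\mathcal P}(x,\hat f(x))\ge\hat{\mathcal P}(x,y)-\tau$ for all $x\in\mathcal X'$ and $y\in\mathcal Y$.

### 3.2 Signal planting

Fix a target label $y^*$. The collective's success is

$$
\hat S(n):=\hat{\mathbb P}_{D_{\rm test}}\big[\hat f(g(x))=y^*\big].
$$

**Definition 3.2 (Planting strategy).** A fixed map $h$ is a *planting strategy* if it never outputs a pair $(\tilde x,y)$ with $\tilde x\in\tilde{\mathcal X}$ and $y\ne y^*$.

The *feature-label* strategy $h(x,y)=(g(x),y^*)$ is one example. Another is the *feature-only* strategy, which keeps every label, replaces $x$ by $g(x)$ when $y=y^*$, and moves $x$ outside $\tilde{\mathcal X}$ otherwise.

**Theorem 3.3 (Signal planting lower bound).** *Let $\delta\in(0,1)$ and $0<\tilde\delta\le\delta/\big(1+\#\tilde{\mathcal X}(\#\mathcal Y-1)\big)$. Let $h$ be a planting strategy, and let $A$ be the set of $\tilde x\in\tilde{\mathcal X}$ such that*

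$$
\alpha\Big(\hat{\mathbb P}_{\tilde D^{(n)}}(\tilde x,y^*)-2R_{\tilde\delta}(n)\Big)-\beta\Big(\Delta^{(n)}_{\tilde x}+2R_{\tilde\delta}(n)+2R_{\tilde\delta}(N-n)\Big)-\tau>0, \tag{1}
$$

*where $\Delta^{(n)}_{\tilde x}:=\max_{y\ne y^*}\hat{\mathbb P}_{D^{(n)}}(\tilde x,y)-\hat{\mathbb P}_{D^{(n)}}(\tilde x,y^*)$. With probability at least $1-\delta$, every classifier that is $\tau$-tolerant on $\tilde{\mathcal X}$ satisfies*

$$
\hat S(n)\ \ge\ \hat{\mathbb P}_{D^{(n)}}\big[g(x)\in A\big]-R_{\tilde\delta}(n)-R_{\tilde\delta}(N_{\rm test}). \tag{2}
$$

The original choice $\tilde\delta=\delta/(2+2\#\tilde{\mathcal X}+2\#\tilde{\mathcal X}\#\mathcal Y)$ is admissible. Under the feature-label strategy,

$$
\hat{\mathbb P}_{\tilde D^{(n)}}(\tilde x,y^*)=\hat{\mathbb P}_{\tilde D^{(n)}}(\tilde x)
\qquad\text{and}\qquad
\hat{\mathbb P}_{D^{(n)}}[g(x)\in A]=\hat{\mathbb P}_{\tilde D^{(n)}}[\tilde x\in A].
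$$

So (2) is exactly the bound in Theorem 3.3 of Gauthier et al., with $\tau$ in place of $\varepsilon/(1-\varepsilon)$. Under the feature-only strategy it is their Theorem 3.5. It remains to identify $\tau$.

**Proposition 3.4 (The suboptimality term).** *Let $0\le\varepsilon<1$.*

*(a) An $\varepsilon$-suboptimal classifier is $2\varepsilon$-tolerant.*

*(b) An $\varepsilon$-contamination-suboptimal classifier is $\frac{\varepsilon}{1-\varepsilon}$-tolerant.*

*(c) Let $0<\varepsilon<1/2$, $0\le\tau<2\varepsilon$ and $\tilde\delta\in(0,1)$. There is an instance, with the feature-label strategy and an $\varepsilon$-suboptimal classifier, in which (2) fails with probability one.*

We have $2\varepsilon\le\varepsilon/(1-\varepsilon)$ exactly when $\varepsilon=0$ or $\varepsilon\ge1/2$. In these cases (a) gives the published statement. In the remaining cases (c) refutes it, and (a) gives the best constant that repairs it. The error comes from Lemma D.2 of Gauthier et al., according to which a gap larger than $\varepsilon/(1-\varepsilon)$ survives a perturbation of size $\varepsilon$ in total variation. Their experiments use $\varepsilon=0$ and are unaffected by this correction.

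### 3.3 Signal unplanting

Here the collective wants $\hat f(g(x))\ne y^*$. It splits $D^{(n)}$ into independent parts $D^{(n_{\rm e})}$ and $D^{(r)}$, where $r=n-n_{\rm e}>0$. Using only $D^{(n_{\rm e})}$, it picks a label $\hat y_{\tilde x}\ne y^*$ for each $\tilde x\in\tilde{\mathcal X}$. All members then play $h(x,y)=(g(x),\hat y_{g(x)})$.

**Theorem 3.5 (Signal unplanting lower bound, held-out form).** *Let $\delta\in(0,1)$ and $0<\tilde\delta\le\delta/(1+\#\tilde{\mathcal X})$. Let $A$ be the set of $\tilde x\in\tilde{\mathcal X}$ such that*

$$
\alpha\Big(\hat{\mathbb P}_{\tilde D^{(n)}}(\tilde x)-2R_{\tilde\delta}(n)\Big)-\beta\Big(\Delta^{(r)}_{\tilde x}+2R_{\tilde\delta}(r)+2R_{\tilde\delta}(N-n)\Big)-\tau>0,
$$

*where $\Delta^{(r)}_{\tilde x}:=\hat{\mathbb P}_{D^{(r)}}(\tilde x,y^*)-\hat{\mathbb P}_{D^{(r)}}(\tilde x,\hat y_{\tilde x})$. With probability at least $1-\delta$, every classifier that is $\tau$-tolerant on $\tilde{\mathcal X}$ satisfies*

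$$
\hat{\mathbb P}_{D_{\rm test}}\big[\hat f(g(x))\ne y^*\big]\ \ge\ \hat{\mathbb P}_{D^{(r)}}\big[g(x)\in A\big]-R_{\tilde\delta}(r)-R_{\tilde\delta}(N_{\rm test}).
$$

Theorem 3.7 of Gauthier et al. has $D^{(n)}$ and $R_{\tilde\delta}(n)$ on the right-hand side of the last display. That version reuses the data that selected the labels, and we make no claim about it.

### 3.4 Signal erasing

Here the collective wants $\hat f(g(x))=\hat f(x)$. We use the two assumptions of Gauthier et al.

**(A1)** There is $\eta>0$ such that each $\tilde x\in\tilde{\mathcal X}$ has a label $y^*_{\tilde x}$ with $\mathcal D(\tilde x,y^*_{\tilde x})>\mathcal D(\tilde x,y)+\eta$ for all $y\ne y^*_{\tilde x}$.

**(A2)** $g\circ g=g$.

The erasure strategy is $h(x,y)=(x,y^*_{g(x)})$.

**Theorem 3.6 (Signal erasing lower bound).** *Let $\delta\in(0,1)$ and $0<\tilde\delta\le\delta/\big(1+(\#\mathcal X+\#\tilde{\mathcal X})(\#\mathcal Y-1)\big)$. Assume (A1), (A2) and*

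$$
\eta\ge\tau+2\max\{R_{\tilde\delta}(n),R_{\tilde\delta}(N-n)\}. \tag{3}
$$

*Let $A$ be the set of $x\in\mathcal X$ that satisfy (1) with $(x,y^*_{g(x)})$ in place of $(\tilde x,y^*)$. With probability at least $1-\delta$, each $y^*_{\tilde x}$ is the unique maximizer of $\hat{\mathbb P}_{D^{(n)}}(\tilde x,\cdot)$, so the collective can compute $h$, and every classifier that is $\tau$-tolerant on $\mathcal X$ satisfies*

$$
\hat{\mathbb P}_{D_{\rm test}}\big[\hat f(g(x))=\hat f(x)\big]\ \ge\ \hat{\mathbb P}_{D^{(n)}}[x\in A]-R_{\tilde\delta}(n)-R_{\tilde\delta}(N_{\rm test}).
$$

For $\tau=0$, condition (3) is the sample-size condition in Theorem 3.9 of Gauthier et al., and we recover that theorem at $\varepsilon=0$. For $\tau>0$ our condition is stronger. Appendix B.4 shows that theirs no longer suffices.

## 4. Comparative Analysis

The table compares the two proofs of the planting bound, with $m=\#\tilde{\mathcal X}$ and $k=\#\mathcal Y$.

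| | Gauthier et al., Appendix E.1 | Appendix B.1 below |
|---|---|---|
| Families of concentration inequalities | 8 | 3 |
| Events in the union bound | $2+2m+2mk$ | at most $1+m(k-1)$ |
| Treatment of the margin | split into probabilities, then reassembled twice | bounded as one sum |
| Test step | conditions on the training data, then passes through the population success | compares two samples on a fixed set |
| Feature-only strategy | needs a modified calculation | same proof |

The shorter proof also gives more. For $m=5$ and $k=4$, as in the original experiments, the union bound has at most 16 events instead of 52. At $\delta=0.05$ this shrinks every error term by about 9%. With the choice of levels noted after the proof, it also yields the single-collective case of Battiloro et al. (2026, Theorem 3.1).

## 5. Discussion

The error terms in (1) have a simple meaning. They add up to two confidence radii, one for the collective's forecast of the margin and one for the margin that occurs. Apart from the final comparison of samples, the proof uses only that these two quantities have a common mean and one tail bound each. Sharper concentration inequalities can therefore be substituted without changing the argument.

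## A. Lemmas

The only result we cite is Hoeffding (1963, Theorem 2). If $T$ is a sum of independent random variables with values in intervals of lengths $\ell_i$, then for $t>0$ each of the events $T\ge\mathbb ET+t$ and $T\le\mathbb ET-t$ has probability at most $\exp(-2t^2/\sum_i\ell_i^2)$. We use it in the following form.

**Lemma A.1 (Hoeffding's inequality).** *Let $D,D'$ be independent i.i.d. samples of sizes $k,k'$. Let $\psi,\psi'$ be fixed functions with values in intervals of lengths $w>0$ and $w'\ge0$. For $\gamma\in(0,1)$, set*

$$
T=\hat{\mathbb E}_D[\psi]+\hat{\mathbb E}_{D'}[\psi'],\qquad t=wR_\gamma(k)+w'R_\gamma(k').
$$

*Then $\mathbb P(T\ge\mathbb ET+t)\le\gamma$ and $\mathbb P(T\le\mathbb ET-t)\le\gamma$.*

*Proof.* Here $\sum_i\ell_i^2=w^2/k+w'^2/k'$. Dropping the cross term in $t^2$ gives $2t^2\ge\log(1/\gamma)\sum_i\ell_i^2$. ∎

## B. Proofs and Additional Remarks

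Throughout, $R:=R_{\tilde\delta}$.

### B.1 Proof of Theorem 3.3

For $\tilde x\in\tilde{\mathcal X}$ and $y\ne y^*$, let $\varphi:=\mathbf 1_{\{(\tilde x,y^*)\}}-\mathbf 1_{\{(\tilde x,y)\}}$. Define the platform's *margin* and the collective's *forecast* of it:

$$
\begin{aligned}
M(\tilde x,y)&:=\hat{\mathbb E}_{D^{(n)}}[\alpha\,\varphi\circ h]+\hat{\mathbb E}_{D^{(N-n)}}[\beta\varphi]\;=\;\hat{\mathcal P}(\tilde x,y^*)-\hat{\mathcal P}(\tilde x,y),\\
F(\tilde x,y)&:=\hat{\mathbb E}_{D^{(n)}}[\alpha\,\varphi\circ h+\beta\varphi].
\end{aligned}
$$

They have the same mean, which we call $\mu(\tilde x,y)$. The function $\varphi$ takes values in $[-1,1]$, and $\varphi\circ h$ takes values in $[0,1]$ because $h$ is a planting strategy. So for each $(\tilde x,y)$, Lemma A.1 gives

$$
\mathbb P(F\ge\mu+a)\le\tilde\delta,\qquad \mathbb P(M\le\mu-b)\le\tilde\delta, \tag{4}
$$

where $a:=\alpha R(n)+2\beta R(n)$ and $b:=\alpha R(n)+2\beta R(N-n)$.

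Since $\min_{y\ne y^*}F(\tilde x,y)=\alpha\hat{\mathbb P}_{\tilde D^{(n)}}(\tilde x,y^*)-\beta\Delta^{(n)}_{\tilde x}$, condition (1) says that

$$
A=\Big\{\tilde x\in\tilde{\mathcal X}:\ \min_{y\ne y^*}F(\tilde x,y)>\tau+a+b\Big\}.
$$

We compare $A$ with the deterministic set

$$
B:=\Big\{\tilde x\in\tilde{\mathcal X}:\ \min_{y\ne y^*}\mu(\tilde x,y)>\tau+b\Big\}.
$$

1. If $\tilde x\notin B$, fix $y\ne y^*$ with $\mu(\tilde x,y)\le\tau+b$. By (4), except with probability $\tilde\delta$, we have $F(\tilde x,y)<\tau+a+b$, and so $\tilde x\notin A$.

2. If $\tilde x\in B$, then by (4), except with probability $(\#\mathcal Y-1)\tilde\delta$, we have $M(\tilde x,y)>\tau$ for all $y\ne y^*$. Every $\tau$-tolerant classifier then has $\hat f(\tilde x)=y^*$.

3. Since $B$ is deterministic, $\hat{\mathbb P}_{D^{(n)}}[g(x)\in B]-\hat{\mathbb P}_{D_{\rm test}}[g(x)\in B]$ has mean zero. By Lemma A.1, it is less than $R(n)+R(N_{\rm test})$ except with probability $\tilde\delta$.

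Each feature falls under exactly one of the first two items. The exceptions therefore have total probability at most $\big(\#\tilde{\mathcal X}(\#\mathcal Y-1)+1\big)\tilde\delta\le\delta$. Outside them, $\hat f=y^*$ on $B$ and $A\subseteq B$, so

$$
\begin{aligned}
\hat S(n)\ \ge\ \hat{\mathbb P}_{D_{\rm test}}[g(x)\in B]\ &\ge\ \hat{\mathbb P}_{D^{(n)}}[g(x)\in B]-R(n)-R(N_{\rm test})\\
&\ge\ \hat{\mathbb P}_{D^{(n)}}[g(x)\in A]-R(n)-R(N_{\rm test}).\qquad ∎
\end{aligned}
$$

*Remark.* Item 3 may use its own level $\gamma$. The last two terms of (2) then become $R_\gamma(n)$ and $R_\gamma(N_{\rm test})$, and the failure probability is at most $\#\tilde{\mathcal X}(\#\mathcal Y-1)\tilde\delta+\gamma$. Taking $\tilde\delta=\delta/(10\,\#\tilde{\mathcal X}\#\mathcal Y)$ and $\gamma=\delta/4$ gives the constants of Battiloro et al. (2026).

### B.2 Proof of Proposition 3.4

(a) For every label $y$,

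$$
\hat{\mathcal P}(x,\hat f(x))\ge\tilde{\mathcal P}(x,\hat f(x))-\varepsilon\ge\tilde{\mathcal P}(x,y)-\varepsilon\ge\hat{\mathcal P}(x,y)-2\varepsilon.
$$

(b) For every label $y$,

$$
(1-\varepsilon)\hat{\mathcal P}(x,\hat f(x))+\varepsilon\ge\tilde{\mathcal P}(x,\hat f(x))\ge\tilde{\mathcal P}(x,y)\ge(1-\varepsilon)\hat{\mathcal P}(x,y).
$$

Divide by $1-\varepsilon$.

(c) Take $\mathcal X=\{x\}$ and $\mathcal Y=\{y^*,y'\}$, and let $\mathcal D$ be the point mass at $(x,y')$. Choose a rational $\alpha$ with $\tau<2\alpha-1<2\varepsilon$, so that $1/2<\alpha<1$. The platform sees masses $(\alpha,\beta)$ on $(y^*,y')$. The distribution $\tilde{\mathcal P}=(\alpha-\varepsilon,\beta+\varepsilon)$ is at total variation distance $\varepsilon$ from $\hat{\mathcal P}$ and strictly prefers $y'$. Hence $\hat f(x)=y'$ is $\varepsilon$-suboptimal, and $\hat S(n)=0$.

On the other hand, $\Delta^{(n)}_x=1$, so the left-hand side of (1) equals

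$$
2\alpha-1-\tau-2R(n)-2\beta R(N-n).
$$

This is positive for large $N$ with $n=\alpha N$. The right-hand side of (2) is then $1-R(n)-R(N_{\rm test})$, which is positive for large samples. ∎

For example, take $\varepsilon=0.1$, $\delta=0.05$, $N=10^6$, $n=590{,}000$ and $N_{\rm test}=10^5$. The published bound promises success above $0.99$, while the success is $0$.

### B.3 Proof of Theorem 3.5

Condition on $D^{(n_{\rm e})}$, which fixes $h$. For $\tilde x\in\tilde{\mathcal X}$, let $\varphi:=\mathbf 1_{\{(\tilde x,\hat y_{\tilde x})\}}-\mathbf 1_{\{(\tilde x,y^*)\}}$, so that $\varphi\circ h=\mathbf 1_{\{g(x)=\tilde x\}}$. Put

$$
M(\tilde x):=\alpha\hat{\mathbb E}_{D^{(n)}}[\varphi\circ h]+\beta\hat{\mathbb E}_{D^{(N-n)}}[\varphi],\qquad
F(\tilde x):=\alpha\hat{\mathbb E}_{D^{(n)}}[\varphi\circ h]+\beta\hat{\mathbb E}_{D^{(r)}}[\varphi].
$$

These have the same conditional mean $\mu(\tilde x)$. Their common first term is a constant plus $\frac rN\hat{\mathbb E}_{D^{(r)}}[\varphi\circ h]$, and $\frac rNR(r)\le\alpha R(n)$. So (4) holds conditionally, with $a:=\alpha R(n)+2\beta R(r)$ and the same $b$.

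We have $A=\{F>\tau+a+b\}$, and the conditioning fixes $B:=\{\mu>\tau+b\}$. Also, $M(\tilde x)=\hat{\mathcal P}(\tilde x,\hat y_{\tilde x})-\hat{\mathcal P}(\tilde x,y^*)>\tau$ forces $\hat f(\tilde x)\ne y^*$. Items 1–3 of Appendix B.1 now apply, with one event per feature and with $D^{(r)}$ in place of $D^{(n)}$ in item 3. The conditional failure probability is at most $(\#\tilde{\mathcal X}+1)\tilde\delta\le\delta$. Average over $D^{(n_{\rm e})}$. ∎

### B.4 Proof of Theorem 3.6

Appendix B.1 treats features one at a time, so the target label may depend on the feature. Apply it with the identity as transformation, target $y^*_{g(x)}$ at each $x\in\mathcal X$, and the erasure strategy, which is a fixed map. Except with probability $(1+\#\mathcal X(\#\mathcal Y-1))\tilde\delta$, we have $\hat f(x)=y^*_{g(x)}$ on $B$, and the claimed lower bound holds for $\hat{\mathbb P}_{D_{\rm test}}[x\in B]$.

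Now let $\tilde x\in\tilde{\mathcal X}$. By (A2), its target is $y^*_{\tilde x}$. For any other label $y$, we have $\varphi\circ h=\mathbf 1_{\{x=\tilde x\}}\ge\varphi$. So (A1) and (3) give

$$
\mu(\tilde x,y)\ge\mathbb E_{\mathcal D}[\varphi]>\eta\ge\tau+b.
$$

Thus $\tilde{\mathcal X}\subseteq B$, and $\hat f(g(x))=y^*_{g(x)}=\hat f(x)$ for all $x\in B$.

Finally, for each such $(\tilde x,y)$, Lemma A.1 gives $\hat{\mathbb E}_{D^{(n)}}[\varphi]>\eta-2R(n)\ge0$ except with probability $\tilde\delta$. These $\#\tilde{\mathcal X}(\#\mathcal Y-1)$ inequalities identify all the labels $y^*_{\tilde x}$. The total failure probability is at most $\delta$. ∎

*Remark.* The term $\tau$ cannot be dropped from (3). Take $\mathcal X=\{\tilde x,x\}$, $g\equiv\tilde x$, $\mathcal D(\tilde x,y^*)=0.1$, $\mathcal D(x,y^*)=0.9$ and $\tau=0.2$. Consider a classifier that predicts $y^*$ at $x$ only. As the samples grow, it is $\tau$-tolerant with probability tending to one. The success tends to $0.1$, while the bound tends to $0.9$.
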